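\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\coal}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Non-monetary stable scheduling---how many extra machines does the core need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study organizations that pool their machines and schedule their jobs on-line, without payments. The pool is stable (in the core) if no coalition could leave with its own machines and reduce the waiting of each of its members. We ask by what factor $\alpha$ the machines of the pool must be multiplied for a scheduler to guarantee stability.

We first consider the size-weighted flow time, which is the cost form of the strategy-proof utility of Skowron and Rzadca. For non-preemptive jobs of length at most $P$ on identical machines, we give a greedy, non-clairvoyant, polynomial-time scheduler with $\alpha=O(\log(P/\eps))$, for any number of organizations and any horizon. Whichever way a coalition completes its jobs, some member is as well off in the pool, up to $O(P^2)$ steps per unit of work and an $\eps$ fraction of its share of the total cost. At intermediate times the same holds within a factor of $2$. For fixed $P$ the bound on $\alpha$ is optimal, even among randomized clairvoyant schedulers. For $d$ types of unrelated machines and known job sizes, the bound grows by a factor of $d$; for fixed $P$ and $\eps\le d^{-4}$ this is optimal up to $O(\log d)$.

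For at most $n$ unit-size jobs on identical machines we obtain exact stability for all symmetric monotone functions of the waiting times at once. With $\alpha=O(\log^2 n\log\log n)$, an on-line scheduler that knows $n$ but no preferences ensures that, for every coalition and each of its schedules, some member has a waiting-time distribution that is no worse in the pool, on every prefix of the input. This guarantee requires $\alpha=\Omega(\log^2 n/\log\log n)$, even off-line.
\end{abstract}

\noindent{\bf Keywords}: fair scheduling, cooperative game theory, core, multi-organization, flow time, on-line algorithms, resource augmentation.

\section{Introduction}

In a computational federation, independent organizations put their clusters into a common pool, so that the peak load of one runs on the idle machines of another. Membership is voluntary, and often no money changes hands. If several members find that each of them would wait less in a smaller pool of their own, they can leave. The scheduler is then the only instrument that keeps the federation together.

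The usual scheduler is fair share~\cite{KL}, which divides processor time according to fixed weights. Dutot et al.~\cite{DPRT} protect each single organization against doing worse than it would alone. Skowron and Rzadca~\cite{SR} pointed out that subcoalitions also matter. They modeled on-line scheduling as a cooperative game, derived a utility $\psi_{sp}$ that is indifferent to splitting and merging jobs, and proposed to keep the utilities close to the Shapley value. Their exact algorithm is exponential. Although stability is their motivation, they do not show that any coalition prefers to stay, and they leave other solution concepts for future work. The concept that expresses stability is the core.

With payments, the core of a pool of Markovian servers is non-empty~\cite{AH}. For off-line inputs, Devanur et al.~\cite{DGMVY} compute market equilibria among agents who minimize delay and may use an artificial currency. Non-monetary on-line mechanisms for shared pools~\cite{Karma,ZF} and for stochastic queues~\cite{LOFBT} compare each agent with an individual benchmark.

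The closest guarantees for coalitions come from on-line Fisher markets~\cite{ABJ,GPK,BGGJ}. In particular, Yang et al.~\cite{YLGK} obtain a logarithmic multiplicative approximation of the core on adversarial inputs, for linear utilities with a positive initial (``seed'') value. Such bounds do not control waiting. Under a steady load $\psi_{sp}$ grows quadratically with time, so even a constant approximation of it lets jobs wait for a constant fraction of the horizon. Waiting time is also far from linear in the resources: a slightly smaller allocation can turn an empty queue into a growing one. We know of no earlier non-trivial coalitional guarantee for waiting times in on-line scheduling without money.

We show that, on the contributed machines alone, no on-line scheduler approximates the core for waiting times within any constant factor. We therefore use resource augmentation~\cite{KP,PSTW}: the pool has $\alpha$ copies of every machine, while a leaving coalition takes only the originals. A similar relaxation of the core is used in committee selection~\cite{JMW}. For $k$ organizations with unit-size jobs and identical machines, $\alpha=k$ is trivially enough for flow time, since the largest member of a coalition can be given as many machines as the whole coalition. We find bounds that do not depend on $k$.

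\medskip\noindent\textbf{We prove the following results.}
\begin{enumerate}
\item In the model of~\cite{SR} (identical machines, no preemption, unknown sizes, FIFO order inside each organization), with job lengths at most $P$, a simple priority rule is stable with $\alpha=O(\log(P/\eps))$. The guarantee has the two additive errors described in the abstract, and a factor of $2$ while the coalition has unfinished work (Theorem~\ref{thm:age}).
\item With known sizes, the same rule works for $d$ types of unrelated machines, owned in arbitrary proportions, with $\alpha=O(d\log(P/\eps))$.
\item For fixed $P$, the first bound is tight. The second is tight up to $O(\log d)$ when $\eps\le d^{-4}$ (Theorem~\ref{thm:lower}, Corollary~\ref{cor:tight}). The lower bounds apply to every on-line scheduler, including fair share and those based on the Shapley value. Off-line, the same instances have stable lotteries with $\alpha=1$ (Proposition~\ref{prop:offline}).
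\item For at most $n$ unit-size jobs on identical machines, one on-line scheduler is exactly stable for all symmetric monotone objectives, which may be private and differ between organizations. The augmentation needed for the underlying dominance guarantee is $\log^2 n$, up to factors of $\log\log n$ (Theorems~\ref{thm:all} and~\ref{thm:alllower}). A variant handles arbitrary declared, bounded, non-decreasing costs of individual jobs.
\end{enumerate}

Several ingredients are borrowed. Priorities proportional to waiting time are due to Kleinrock~\cite{Kle}. Dividing a bid by an accumulated account is the pacing idea of~\cite{GPK,YLGK}. Prices of machine time are a standard tool in the analysis of schedulers~\cite{IKM}. Lemma~\ref{lem:smooth} is a truncated Hardy--Littlewood inequality~\cite{HL}. Our first lower bound removes agents as the stakes grow, as do lower bounds for on-line Nash welfare~\cite{BGGJ}. What we add is a way to charge a coalition for starting a job before it became urgent in the pool. We also show how to share capacity among all time scales with only a doubly logarithmic loss.

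\section{Preliminaries}

\textbf{Organizations, machines, jobs}. Time consists of steps $0,1,2,\dots$. There are $k$ organizations and $d$ machine types. Organization $i$ owns $m_{ih}$ machines of type $h$, and at least one machine in total. Let $M_h=\sum_i m_{ih}\ge1$. The \emph{share} of $i$ is
\[
\mu_i=\frac1d\sum_h \frac{m_{ih}}{M_h},\qquad\text{so that}\quad \sum_i\mu_i=1 .
\]
There are finitely many jobs. Job $j$ has an owner, a release step $r_j$, and a size of $p_j$ \emph{units}, where $p_j$ is a positive integer. On type $h$ each unit takes $\tau_{jh}\in\{1,2,\dots,\infty\}$ steps; $\infty$ means that $j$ cannot run there. A job started in step $s_j\ge r_j$ keeps its machine until it completes, and its \emph{waiting time} is $s_j-r_j$. A known integer $P$ bounds all finite lengths $p_j\tau_{jh}$. The machines are \emph{identical} if $d=1$ and all $\tau_{jh}=1$; we then write $m_i$ and $M$.

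An on-line scheduler learns of job $j$ and the numbers $\tau_{jh}$ in step $r_j$. A clairvoyant scheduler also learns $p_j$ then, and a non-clairvoyant one only when $j$ completes. A scheduler is \emph{greedy} if no machine is idle while a job that can run on it waits.

\medskip
\textbf{Cooperation, schedules}. The \emph{pool} runs all jobs on $\alpha M_h$ machines of each type $h$, where the positive integer $\alpha$ is the \emph{augmentation}. A \emph{coalition} $\coal$ is a non-empty set of organizations. A \emph{schedule of $\coal$} runs jobs of its members on $\sum_{i\in\coal}m_{ih}$ machines of each type $h$. It may be chosen in hindsight, use any order, and leave jobs unprocessed. It is \emph{complete at $T$} if it finishes, by the end of step $T$, all jobs of $\coal$ released by $T$. Primed symbols refer to the schedule of the coalition.

\medskip
\textbf{Objectives}. Fix a step $T$. Let $u$ be a unit of a job $j$ with $r_j\le T$, and let $c_u$ be the last step in which $u$ is processed (possibly $\infty$). The \emph{flow time} of $u$ is
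\[
f_u=\min(c_u,T)-r_j+1 .
\]
Let $w_i$ be the number of units that $i$ releases by $T$. Its \emph{cost} $F_i$ is the sum of their flow times, and $F=\sum_iF_i$.

On identical machines, the utility $\psi_{sp}$ of~\cite{SR} equals $\sum_u\max(T-c_u,0)$. Thus $\psi_{sp}+F_i$ does not depend on the schedule, and a gain in $\psi_{sp}$ is exactly a saving in $F_i$.

\section{Stable scheduling based on the core}

Without money, a coalition cannot compensate a member for a loss. As usual for such games, we say that a coalition blocks only if every member gains.

\begin{definition}\label{def:block}
Let $\beta\ge1$ and $\eps,\Delta\ge0$. A coalition $\coal$ \emph{$(\beta,\eps,\Delta)$-blocks} at step $T$ if it has a schedule in which
\[
F_i>\beta F_i'+\eps\mu_iF+\Delta w_i\qquad\text{for every } i\in\coal .
\]
For a randomized scheduler, $F_i$ and $F$ are replaced by their expectations.
\end{definition}

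The parameters $(1,0,0)$ give the exact core. The parameter $\Delta$ is an average delay per unit of work, which is also how~\cite{SR} measures unfairness. When the input is known in advance, no relaxation is needed for unit-size jobs.

\begin{proposition}\label{prop:offline}
Let $P=1$ and $\alpha=1$. For every instance and every $T$ there is a lottery over schedules of the pool that no coalition $(1,0,0)$-blocks at $T$.
\end{proposition}
\begin{proof}
A fractional schedule of $\coal$ assigns each of its jobs, with total weight at most $1$, to admissible pairs of a type and a step $t\le T$, within the capacities of $\coal$. Costs are affine in the assignment. Let $V(\coal)$ be the set of vectors bounded above by $(-F'_i)_{i\in\coal}$ for some fractional schedule. These sets are non-empty, closed, downward closed and bounded above.

By Scarf's theorem~\cite{Scarf}, the core of such a game is non-empty if the following holds. Whenever weights $y_\coal\ge0$ satisfy $\sum_{\coal\ni i}y_\coal=1$ for all $i$, a vector feasible for every $\coal$ with $y_\coal>0$ is feasible for the grand coalition. This holds here, because the $y$-weighted sum of the fractional schedules is a fractional schedule of the pool. Finally, the bipartite assignment polytope is integral, so a fractional schedule is a lottery over schedules.
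\end{proof}

Both of our on-line algorithms are analyzed with fictitious prices of machine time. We bound the total price of the machines of a coalition, and conclude that some member receives only cheap machine time from it. We then show that this member cannot gain.

The difficulty is that a coalition may run a job at a cheap moment just before a period of congestion, which an on-line scheduler cannot foresee. We therefore spread each price over the neighboring steps. Let $\pi:\mathbb Z\to\mathbb R_{\ge0}$ have finite support, and let $0<\gamma\le1$. For $z>0$ let $E_z=\{t:\pi(t)\ge z\}$. Let $\phi_z(t)$ be the largest density $|E_z\cap I|/|I|$ over intervals $I$ of steps that contain $t$. Define
\[
\pi^{[\gamma]}(t)=\int_0^\infty \phi_z(t)\,\mathbf 1[\phi_z(t)\ge\gamma]\,dz .
\]

\begin{lemma}\label{lem:smooth}
$\sum_t\pi^{[\gamma]}(t)\le 2\ln(e/\gamma)\sum_t\pi(t)$.
\end{lemma}
\begin{proof}
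For $y>0$, the set $\{t:\phi_z(t)\ge y\}$ is a finite union of intervals in which $E_z$ has density at least $y$. In a minimal subcover each step lies in at most two intervals. The set therefore has at most $2|E_z|/y$ elements, and
\[
\sum_t\phi_z(t)\mathbf 1[\phi_z(t)\ge\gamma]\le\int_0^1\frac{2|E_z|}{\max(y,\gamma)}\,dy=2|E_z|\ln(e/\gamma).
\]
Integrating over $z$ gives the claim.
\end{proof}

\section{Stable scheduling with the strategy-proof utility}

The \emph{age} of job $j$ in step $t\ge r_j$ is $a_j(t)=\min(s_j,t)-r_j+1$. It stops growing when the job starts, and we write $a_j=a_j(s_j)$. Let $\hat p_j=p_j$ if sizes are known, and $\hat p_j=P$ otherwise.

\medskip\noindent\textbf{Algorithm \textsc{Age}}, with a parameter $0<\eps\le1$, maintains
\[
Y(t)=P\sum_{j:\,r_j\le t}a_j(t),\qquad
X_i=\sum_{\text{completed $j$ of $i$}}p_ja_j+\sum_{\text{running $j$ of $i$}}\hat p_ja_j .
\]
The value $Y(t)$ is known at the beginning of step $t$. In this step the algorithm considers the free machines one at a time.
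\begin{enumerate}
\item Each waiting job $j$, with owner $i$ and age $a=a_j(t)$, bids
\[
b_j=\frac{a}{Y(t)}+\frac{\mu_i\,a}{X_i+\hat p_ja+\eps\mu_iY(t)/P}\,.
\]
\item A machine of type $h$ starts, among the waiting jobs that can run on it, one with the largest $b_j/\tau_{jh}$. Ties go to the job submitted first.
\item The account $X_i$ of the owner is updated before the next machine is considered.
\end{enumerate}

Intuitively, $X_i$ measures how much $i$ has consumed during congestion, so an organization that has mostly lent its machines gets a high priority. The algorithm is greedy, runs in polynomial time per step, and never examines a subcoalition. On identical machines with unknown sizes, bids increase with age, so each organization's jobs start in FIFO order.

\begin{theorem}\label{thm:age}
Let $\alpha\ge2700\,d\ln(2P/\eps)$. Suppose that either
\begin{enumerate}
\item[(a)] sizes are known and $\Delta=10P$, or
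\item[(b)] sizes are unknown, the machines are identical, and $\Delta=26P^2$.
\end{enumerate}
Then, under Algorithm \textsc{Age}, at every step $T$ no coalition $(2,\eps,\Delta)$-blocks, and no coalition $(1,\eps,\Delta)$-blocks with a schedule that is complete at $T$.
\end{theorem}

Fix $T$ with $F>0$, and put
\[
Z=\eps F,\qquad H_i=F_i+\mu_iZ,\qquad R=3\ln(2P/\eps).
\]
Thus $\alpha\ge900dR$. Every unit of job $j$ has flow time at least $a_j(T)$. Hence, for $t\le T$,
\begin{equation}\label{eq:basic}
\sum_{j\text{ of }i:\ r_j\le t}p_ja_j(t)\le F_i,\qquad \eps Y(t)/P\le Z .
\end{equation}

We discount the early steps by $\delta(t)=\min(1,Y(t)/Z)$. A job started in step $s_j\le T$ with the bid $b_j$ has the price $q_j=\delta(s_j)b_j$ per unit. For $0\le t\le T$, let $\pi_h(t)$ be the least value of $q_j/\tau_{jh}$ over the jobs running on type $h$ in step $t$, or $0$ if a machine of this type is idle. For other $t$ let $\pi_h(t)=0$.

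\begin{lemma}\label{lem:total}
For every type $h$, $\sum_t\pi_h(t)\le R/(\alpha M_h)$.
\end{lemma}
\begin{proof}
A job on type $h$ runs for $p_j\tau_{jh}$ steps, so $\alpha M_h\sum_t\pi_h(t)\le\sum_{j:s_j\le T}p_jq_j$. We bound the contributions of the two terms of the bid separately. List the jobs in the order in which they start.

Let $S$ be the sum of the products $p_{j'}a_{j'}$ up to and including job $j$. Then $S\le Y(s_j)$ and $S\le F$. The first term contributes $p_ja_j/\max(Y(s_j),Z)\le p_ja_j/\max(S,Z)$. In total this is at most
\[
\int_0^F\frac{dx}{\max(x,Z)}=1+\ln(1/\eps).
\]

Let $S_i$ be the same sum restricted to the owner $i$ of $j$. When $j$ wins, $X_i+\hat p_ja_j\ge S_i$. Since $\delta\le1$ and $Y/\delta\ge Z$, the second term contributes at most $\mu_ip_ja_j/(S_i+\eps\mu_iZ/P)$. We compare with an integral again and use the concavity of the logarithm. The total is at most
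\[
\sum_i\mu_i\ln\Big(1+\frac{PF_i}{\eps\mu_iZ}\Big)\le\ln\Big(1+\frac{P}{\eps^2}\Big).
\]
The two bounds add up to at most $\ln(2eP/\eps^3)\le R$.
\end{proof}

Next we show that a long wait implies high prices. Let $W_0=4P$ in case (a) and $W_0=12P^2$ in case (b).

\begin{lemma}\label{lem:wait}
Let $j$ be a job of $i$ with $W=\min(s_j,T+1)-r_j\ge W_0$, and let $\tau_{jh}<\infty$. Then at least $W/4$ steps $t\in[r_j,r_j+W)$ satisfy $\tau_{jh}\pi_h(t)\ge\mu_iW/(8H_i)$.
\end{lemma}
\begin{proof}
Call $t\in[r_j,r_j+W)$ \emph{late} if $a_j(t)\ge W/2+P$. There are at least $W/2-P$ late steps.

In a late step $t$, every machine of type $h$ runs some job $j'$, started in a step $s\in(t-P,t]$. At that moment $j$ was waiting, with an age $a\ge W/2$ and some bid $b_j$. Therefore
\begin{equation}\label{eq:bid}
\tau_{jh}\,\frac{q_{j'}}{\tau_{j'h}}\ \ge\ \delta(s)b_j\ \ge\ \frac{\mu_ia}{X_i+\hat p_ja+\mu_iZ}\,,
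\end{equation}
with $X_i$ taken at that moment. To see the second inequality, suppose first that $Y(s)<Z$. Then the first term of the bid alone gives $a/Z$. Otherwise $\delta(s)=1$, and we use the second term and~\eqref{eq:basic}.

In case (a), \eqref{eq:basic} gives $X_i+p_ja\le F_i$. So the right side of~\eqref{eq:bid} is at least $\mu_iW/(2H_i)$. Since $W/2-P\ge W/4$, the claim follows.

In case (b), call a step $t\le T$ \emph{heavy} if $P\sum a_{j''}>F_i$, where the sum runs over the jobs $j''$ of $i$ started in $(t-2P,t]$. By~\eqref{eq:basic}, the left sides add up to at most $2P^2F_i$ over all $t\le T$. So at most $2P^2$ steps are heavy, and at least $W/2-3P^2\ge W/4$ late steps are not.

Let $t$ be such a step. The jobs of $i$ running in any step $s\in(t-P,t]$ were started in $(t-2P,t]$. Hence $X_i\le2F_i$ in~\eqref{eq:bid}, and
\[
\pi_h(t)\ge\min\Big(\frac{\mu_iW}{8H_i},\ \frac{\mu_i}{2P}\Big).
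\]
If the second value were the smaller one, then $\mu_i\ge1/M$ would give $\sum_t\pi_h(t)\ge\frac W4\cdot\frac{\mu_i}{2P}>1/M$. This contradicts Lemma~\ref{lem:total}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:age}]
Fix a coalition $\coal$ and its schedule. Let $\beta=1$ if the schedule is complete at $T$, and $\beta=2$ otherwise. Charge $\pi_h^{[1/8]}(t)$ for each machine of type $h$ that the coalition uses in step $t$. Let $e_u$ be the charge for processing unit $u$, and let $e_i$ be the sum of the charges over the units of $i$.

We have $2\ln(8e)<7$. Lemmas~\ref{lem:smooth} and~\ref{lem:total} thus give
\[
\sum_{i\in\coal}e_i\le\sum_h\sum_{i\in\coal}m_{ih}\frac{7R}{\alpha M_h}=\frac{7dR}{\alpha}\sum_{i\in\coal}\mu_i\le\frac1{128}\sum_{i\in\coal}\mu_i .
\]
Choose $i\in\coal$ with $e_i\le\mu_i/128$. We claim that every unit $u$ of $i$ released by $T$ satisfies
\begin{equation}\label{eq:unit}
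2f_u\le\beta f'_u+\frac{128H_i}{\mu_i}\,e_u+2(W_0+P).
\end{equation}
Let $j$ be the job of $u$, and let $W=\min(s_j,T+1)-r_j$. Then $f_u\le W+P$. There are three cases.
\begin{enumerate}
\item If $W<W_0$ or $f'_u\ge2W$, then~\eqref{eq:unit} is immediate.
\item If $c'_u>T$, then $\beta=2$ and $f_u\le f'_u$.
\item Otherwise $W\ge W_0$, and the coalition processes $u$ on some type $h$ during $\tau_{jh}$ steps of the interval $I=[r_j,r_j+2W)$. By Lemma~\ref{lem:wait}, the steps with $\pi_h\ge\mu_iW/(8H_i\tau_{jh})$ have density at least $1/8$ in $I$. So $\pi_h^{[1/8]}\ge\mu_iW/(64H_i\tau_{jh})$ throughout $I$. Hence $128H_ie_u/\mu_i\ge2W$.
\end{enumerate}
We sum~\eqref{eq:unit} over $u$ and use $2(W_0+P)\le\Delta$. This gives $2F_i\le\beta F_i'+H_i+\Delta w_i$, that is,
\[
F_i\le\beta F'_i+\eps\mu_iF+\Delta w_i .\qedhere
\]
\end{proof}

\subsection{The augmentation is necessary}

\begin{theorem}\label{thm:lower}
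Let $K\ge1$ and $c\ge0$ be integers, and let $d=1+c2^{c+1}$. Let $\beta\ge1$, $\Delta\ge0$, $\lambda=\lceil8\beta\rceil$ and $0\le\eps\le d^{-2}\lambda^{-15K}$. Suppose that $\alpha\le2^cK/4$. Then for every on-line scheduler, possibly randomized, there is an instance with $d$ types and $P=1$ in which a coalition $(\beta,\eps,\Delta)$-blocks with a complete schedule. The instance has at most $(\beta+\Delta)d^2\lambda^{O(K)}$ jobs. For $c=0$ the machines are identical.
\end{theorem}
\begin{proof}
Intuitively, many organizations overload the pool in rounds of growing length, and those that suffer in a round never submit again. Their cost is dominated by their last round. A coalition can favor each member in exactly that round. With several types, the members also lend machines to each other along a cycle.

\emph{Organizations.} Let $Q=12K2^c$. The organizations form $d$ groups. Each group owns the $Q$ machines of one type. Layer $0$ is a single group $\mathcal G_0$ of $Q$ organizations with one machine each. For $y=1,\dots,c$, layer $y$ has $2^{c+1}$ groups, each of $Q/2^y\ge12K$ organizations with $2^y$ machines each. Layer $c+1$ is another name for layer $0$.

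\emph{Jobs.} There are phases $y=1,\dots,c+1$. In phase $y$, the organizations of layer $y$ release unit-size jobs that run only on the type of a group $\mathcal G_{y-1}$ selected earlier. Let $\rho=K2^{y-1}$. The size of layer $y$, multiplied by $\rho$, equals $2^cKQ\ge4\alpha Q$.

The phase has rounds $e=1,\dots,6K$. Let $\ell_1=\lceil64(\beta+\Delta)\rceil$ and $\ell_e=\lambda^{e-1}\ell_1$. Round $e$ lasts $K\ell_e$ steps. In each of its first $\ell_e$ steps, every \emph{active} organization of the layer releases $\rho$ jobs. Initially all are active, and at most one per group retires after each round. So at least half of the layer is always active, and jobs arrive at least twice as fast as the pool can process them.

For an active $i$, count its jobs of round $e$ that are left waiting in each of these $\ell_e$ steps, and let $\omega_i$ be the sum of the counts. Then $\omega_i\le\omega=\rho\ell_e(\ell_e+1)/2$, and the average of $\omega_i$ over the active organizations is at least $\omega/2$. Hence at least a third of them satisfy
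\begin{equation}\label{eq:suffer}
\mathbb E\,\omega_i\ge\omega/4>\rho\ell_e^2/8 .
\end{equation}
These form at least a sixth of the layer, so at least a sixth of its groups contain one. In each such group we retire one organization that satisfies~\eqref{eq:suffer}.

After $6K$ rounds some group has at least $K$ retired members. We select it as $\mathcal G_y$ and put $K$ of these members into $\coal$. All choices depend only on expectations, so they define a fixed input. Let $T$ be the last step of the last phase.

\emph{The schedule of $\coal$.} The members from layer $y-1$ own exactly $\rho$ machines of the type needed in phase $y$. In each round $e$, order the active members by the round in which they retire. Delay every job of the member in position $z\in\{0,\dots,K-1\}$ by exactly $z\ell_e$ steps. This is feasible, and all jobs complete within their round.

Consider a member $i$ that retires after round $e$. The members of a layer retire in distinct rounds, so in round $e-z$ the position of $i$ is at most $z$. Thus
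\[
w_i\le2\rho\ell_e,\qquad F'_i\le w_i+\rho\ell_e^2\sum_{z\ge1}z\lambda^{-2z}\le w_i+2\rho\ell_e^2/\lambda^2 .
\]
It follows that $\beta F'_i+\Delta w_i\le\rho\ell_e^2/16$.

The number of jobs is $n\le2(c+1)2^cKQ\,\ell_{6K}$, and $T+1\le2(c+1)K\ell_{6K}$. Since $(c+1)2^c\le d$ and $\lambda\ge8$,
\[
F\le n(T+1)\le48d^2K^3\lambda^{12K-2}\ell_1^2\le d^2\lambda^{15K}\ell_1^2/32 .
\]
So $\eps\mu_iF\le\rho\ell_e^2/32$. On the other hand, $\mathbb E F_i>\rho\ell_e^2/8$ by~\eqref{eq:suffer}. Hence $\coal$ blocks.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $P$ and let $\Delta=27P^2$. The least augmentation with which an on-line scheduler excludes $(2,\eps,\Delta)$-blocking, for any number of organizations, is:
\begin{enumerate}
\item $\Theta(\log(1/\eps))$ on identical machines, for $0<\eps\le1/2$;
\item $\Theta(\log n)$ on identical machines, for $\eps=0$ and inputs of total size at most $n$;
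\item between $\Omega(d\log(1/\eps)/\log d)$ and $O(d\log(1/\eps))$ for $d\ge2$ types, known sizes and $0<\eps\le d^{-4}$.
\end{enumerate}
The same bounds hold for $(1,\eps,\Delta)$-blocking with complete schedules.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:age}. For item 2, run the algorithm with the parameter $n^{-2}$. A greedy schedule has $F\le n^2$, so the resulting error is at most $1$. It is absorbed by $\Delta w_i$, since every member of a blocking coalition has $w_i\ge1$.

For the lower bounds, apply Theorem~\ref{thm:lower} with $\beta=2$. Take the largest $c$ with $1+c2^{c+1}\le d$, and give any unused types to an organization without jobs. In items 1 and 3 take $K=\lfloor\frac1{30}\log_\lambda(1/\eps)\rfloor$; if $K=0$, the claimed bound is constant. In item 2 take $K$ to be a small multiple of $\log n$.
\end{proof}

Taking $c=0$, $K=4\alpha$ and $\eps=\Delta=0$ in Theorem~\ref{thm:lower} shows what happens with a constant augmentation. For every on-line scheduler and all large $n$, there is an input with at most $n$ jobs on which some coalition reduces the cost of each member by a factor of $n^{\Omega(1/\alpha)}$.

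\section{Unit-size jobs: stability for arbitrary utility functions}

A federation rarely knows what its members want. One may care about the mean wait, another about the maximum, and a third about a percentile. In this section the machines are identical and the jobs are unit-size, and we no longer require the FIFO order.

Let $N_i(t,x)$ be the number of jobs of $i$ that are released by step $t$ and wait more than $x$ steps.

\begin{definition}
Given a schedule of a coalition, a member $i$ is \emph{content} in the pool if $N_i(t,x)\le N'_i(t,x)$ for all integers $t,x\ge0$.
\end{definition}

For every $t$, the sorted waiting times of the jobs that a content member releases by $t$ are coordinatewise no larger in the pool. So the member does not gain under any symmetric non-decreasing cost function of these waiting times. Moreover, at every step $T$ we have $F_i=w_i+\sum_{x\ge0}N_i(T-x-1,x)$. So it does not gain in $\psi_{sp}$ at any time either.

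\begin{theorem}\label{thm:all}
Let $n\ge4$ be a known bound on the number of unit-size jobs. On identical machines there are deterministic greedy on-line schedulers with the following guarantees, for every coalition and each of its schedules.
\begin{enumerate}
\item[(a)] With $\alpha=O(\log^2n\,\log\log n)$, some member is content.
\item[(b)] Suppose that each job $j$ declares, on release, a non-decreasing cost $g_j$ of its waiting time, with values in $\{0,\dots,G\}$ for a known $G\ge1$. With $\alpha=O(\log n\,\log(nG)\log\log n)$, some member has a total cost that is no larger in the pool than in the coalition.
\end{enumerate}
\end{theorem}

Intuitively, we run a separate market for each scale of waiting time. Giving each market its own machines would lose a further factor of $\log n$. Instead the markets compete for common capacity. A market with a long window raises its offers slowly, and so steps aside during short price peaks.

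We assume $M<n$, since otherwise no job waits in a greedy schedule. In part (a) put $G=1$. Let
\[
L=\lceil\log_2n\rceil,\quad \Lambda=\lceil\log_2(16n^2)\rceil,\quad \kappa_0=\frac1{16n},\quad\gamma=\frac1{28\Lambda},
\]
\[
U=\big\lceil1344\,LM\log_2(1+nG)\ln(e/\gamma)\big\rceil .
\]
The algorithm needs $2U+2$ machines, which gives the stated bounds on $\alpha$.

Let $D_a=3(2^a-1)$, so that $D_0=0$ and $D_L\ge n$. There are \emph{classes} $a=0,\dots,L-1$. The \emph{value} of job $j$ in class $a$ is $v_{ja}=1$ in part (a), and $v_{ja}=g_j(D_{a+1})-g_j(D_a)$ in part (b).

Class $a$ cuts time into \emph{blocks} of $\ell=2^a$ steps. The jobs of a block $B$ are all those released in it, whether or not they have already started. Its \emph{trading window} $I_B$ consists of the $\ell$ steps that begin with the last step of $B$. Its \emph{service window} consists of the $\ell$ steps that begin with the last step of $I_B$. Each organization $i$ has an account $X_{ia}$ in each class, initially $1$.

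\medskip\noindent\textbf{Algorithm \textsc{Scales}} performs four operations in each step $t$.
\begin{enumerate}
\item \emph{Bidding.} For each block $B$ that ends at $t$, of class $a$, sort the jobs of each organization $i$ by decreasing value, breaking ties by release order. The $h$-th job, of value $v_h$, bids
\[
b=m_i\min(v_h/X_{ia},\,1/h).
\]
The \emph{cap} of $B$ is set to $\infty$ if $\ell<2\Lambda$, and to $\kappa_0$ otherwise.

\item \emph{Trading.} Every job of every block with $t\in I_B$ asks for $4/\ell$ units of a divisible capacity. It offers the minimum of its bid and the cap of $B$. Hand out $U$ units in decreasing order of offers, and let $x_B(t)$ be the amount that $B$ receives. The \emph{price} $\theta(t)$ is the highest offer that is not fully satisfied, or $0$ if there is none.

A finite cap is \emph{reached} if $\theta(t)$ is at least the cap. Double a cap once it has been reached in $\lfloor\ell/(2\Lambda)\rfloor$ steps since it was last set.

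\item \emph{Settling.} For each block $B$ whose trading window ends at $t$, let $\kappa_B$ be its final cap, and put
\[
x_B=\sum_{s\in I_B}x_B(s),\qquad \bar\pi_B=\frac4\ell\sum_{s\in I_B}\min(\theta(s),\kappa_B).
\]
The $\lceil x_B\rceil$ highest bids \emph{win} (all bids, if there are fewer), with ties broken in favor of a smaller $h$. Each winner with a bid of at least $\pi_B$ pays $\pi_B$, where $\pi_B\in[0,\bar\pi_B]$ is chosen to maximize the total payment $R_B$. If $i$ pays $y$ in total, multiply $X_{ia}$ by $1+y/m_i$. Each winner receives a \emph{reservation} for one step of the service window.

\item \emph{Running.} Serve the reservations, earliest deadline first. A machine that gets no reservation, or one for a job already started, runs any other waiting job.
\end{enumerate}
The payments are internal bookkeeping. Each block is settled before the next block of its class bids.

\begin{lemma}\label{lem:edf}
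A winner in class $a$ waits at most $D_a$ steps. Every job waits fewer than $n$ steps.
\end{lemma}
\begin{proof}
Let $J$ be an interval of steps. At most $\sum_a|J|/2^a\le2|J|$ blocks have their service window inside $J$. Their trading windows lie in an interval of $2|J|$ steps. So they issue at most $(2U+2)|J|$ reservations.

Suppose that a reservation misses its deadline $t$. Take the maximal interval $J$ ending at $t$ in which all machines serve reservations with deadlines at most $t$. The windows of these reservations, and of the missed one, lie in $J$. This contradicts the count above.

A service window ends $3(2^a-1)$ steps after the first step of its block, which gives the first claim. The second holds because the algorithm is greedy.
\end{proof}

Let $J_B$ consist of the $7\ell$ steps that begin with the first step of $B$. It contains $I_B$. It also contains the start of any job of $B$ that waits fewer than $D_{a+1}$ steps, in any schedule.

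\begin{lemma}\label{lem:block}
For every block $B$:
\begin{enumerate}
\item[(i)] at most $x_B$ bids exceed $\bar\pi_B$, so all such bids win;
\item[(ii)] $\sum_{t\in I_B}\theta(t)x_B(t)\le6R_B$;
\item[(iii)] $\bar\pi_B\le4\kappa_0+56\,\theta^{[\gamma]}(t)$ for every $t\in J_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) All bids and prices are at most $M<n\le2^\Lambda\kappa_0$. So the cap doubles at most $\Lambda$ times, and it is reached in at most $\ell/2$ steps. By Markov's inequality, $\min(\theta(t),\kappa_B)>\bar\pi_B$ in at most $\ell/4$ steps. Thus in at least $\ell/4$ steps the price is below the current cap and at most $\bar\pi_B$. In each of these steps, every bid above $\bar\pi_B$ receives $4/\ell$.

(ii) Let $\nu(\pi)$ be the number of bids of $B$ that are at least $\pi$. By the choice of $\pi_B$,
\[
\pi\min(\nu(\pi),x_B)\le R_B\qquad\text{for all }0\le\pi\le\bar\pi_B .
\]
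Also $x_B(t)\le4\nu(\theta(t))/\ell$, and $x_B(t)=0$ if $\theta(t)>\kappa_B$.

Let $\nu^*$ be the number of bids above $\bar\pi_B$. The steps with $\theta(t)>\bar\pi_B$ contribute at most $\frac{4\nu^*}{\ell}\sum_{t\in I_B}\min(\theta(t),\kappa_B)=\nu^*\bar\pi_B$. By (i), this is at most $R_B$.

Every other step satisfies $\theta(t)\nu(\theta(t))\le R_B$ or $\theta(t)x_B\le R_B$. Steps of the first kind contribute at most $4R_B/\ell$ each. Steps of the second kind contribute at most $R_B$ together.

(iii) This is clear if $\kappa_B=\kappa_0$. Otherwise, let $\varphi(z)$ be the density of $\{s:\theta(s)\ge z\}$ in $I_B$. Since $\min(\theta,\kappa_B)\le2\min(\theta,\kappa_B/2)$,
\[
\bar\pi_B\le8\int_0^{\kappa_B/2}\varphi(z)\,dz .
\]
For $z\le\kappa_B/2$, either $\varphi(z)=0$ or $\varphi(z)\ge1/(4\Lambda)$. This is clear if $\ell<2\Lambda$. If $\ell\ge2\Lambda$, it holds because the cap $\kappa_B/2$ was reached in $\lfloor\ell/(2\Lambda)\rfloor\ge\ell/(4\Lambda)$ steps.

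The density of the same set in $J_B$ is at least $\varphi(z)/7$, which is at least $\gamma$ when it is positive. Hence the integral is at most $7\theta^{[\gamma]}(t)$ for $t\in J_B$.
\end{proof}

The next lemma is the source of exactness. The surplus recorded in an account covers everything that its owner loses by being outbid.

\begin{lemma}\label{lem:account}
Fix an organization $i$ and a class $a$.
\begin{enumerate}
\item[(i)] In this class $i$ pays at most $m_i\log_2(1+nG)$ in total.
\item[(ii)] Mark any $z_B$ jobs of $i$ in each block $B$ of the class, so that $\sum_Bz_B\bar\pi_B<m_i$. Then, in every initial sequence of blocks, the winners of $i$ have at least as much total value as the marked jobs.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one block, and let $X$ be the account before it is settled. The bids of $i$ are non-increasing in $h$. So its winners are its first $w$ jobs, and its payers are its first $y\le w$ jobs, for some $w$ and $y$. The form of the bids gives $y\pi_B\le m_i$, and $v_h\ge\pi_BX/m_i$ for $h\le y$. The account grows by $\xi=y\pi_BX/m_i$.

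(i) We have $\xi\le v_1+\dots+v_y$, so the account never exceeds $1+nG$. Since $y\pi_B\le m_i$, the payment $y\pi_B$ is at most $m_i\log_2(1+y\pi_B/m_i)$. These logarithms add up to the logarithm of the final account.

(ii) Write $z=z_B$. The marked jobs of the block have value at most $v_1+\dots+v_z$. We claim that
\begin{equation}\label{eq:surplus}
\sum_{h\le w}v_h-\sum_{h\le z}v_h\ \ge\ \xi-z\bar\pi_BX/m_i .
\end{equation}
If $z\le w$, the left side is at least $\max(y-z,0)\,\pi_BX/m_i$, and~\eqref{eq:surplus} follows from $\pi_B\le\bar\pi_B$.

Suppose that $z>w$. By Lemma~\ref{lem:block}(i), each job $h$ with $w<h\le z$ bids at most $\bar\pi_B$. Since $m_i/h\ge m_i/z>\bar\pi_B$, this means that $v_h\le\bar\pi_BX/m_i$. So the left side is at least $(w-z)\bar\pi_BX/m_i$. As $\xi\le w\bar\pi_BX/m_i$, we obtain~\eqref{eq:surplus} again.

Now sum~\eqref{eq:surplus} over an initial sequence of blocks, and let $X^*$ be the account after the last of them. The difference between the total values is at least
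\[
(X^*-1)-\frac{X^*}{m_i}\sum_Bz_B\bar\pi_B>-1 .
\]
This difference is an integer, so it is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Whenever $\theta(t)>0$, all $U$ units are handed out. Lemmas~\ref{lem:block}(ii) and~\ref{lem:account}(i) therefore give
\[
U\sum_t\theta(t)\le6\sum_BR_B\le6LM\log_2(1+nG).
\]
By Lemma~\ref{lem:smooth} and the choice of $U$, we get $56\sum_t\theta^{[\gamma]}(t)\le1/2$.

A coalition $\coal$ starts at most $\sum_{i\in\coal}m_i$ jobs in each step. So it has a member $i$ with $56\sum_j\theta^{[\gamma]}(s'_j)\le m_i/2$, where $j$ runs over the jobs of $i$ that the coalition starts. In each class $a$, mark the jobs of $i$ that wait fewer than $D_{a+1}$ steps in the coalition. A marked job of a block $B$ starts in $J_B$. By Lemma~\ref{lem:block}(iii), in each class
\[
\sum_Bz_B\bar\pi_B\le4\kappa_0n+m_i/2<m_i .
\]
Thus Lemma~\ref{lem:account}(ii) applies to the same member $i$ in all classes.

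(a) Fix $t$ and $x$. If $x\ge D_L$, then $N_i(t,x)=0$. Otherwise let $D_a\le x<D_{a+1}$. Winners of class $a$ wait at most $x$ steps in the pool, and all jobs of $i$ that wait at most $x$ steps in the coalition are marked. So it suffices to show that, among the jobs of $i$ released by $t$, there are at least as many winners as marked jobs.

Let $B$ be the block of class $a$ that contains $t$. If all jobs of $i$ in $B$ released by $t$ win, apply Lemma~\ref{lem:account}(ii) to the blocks before $B$. Otherwise, since the jobs are sorted by release order, all winners of $i$ in $B$ are released by $t$. In this case apply the lemma to the blocks up to and including $B$.

(b) The values $v_{ja}$ telescope. By Lemma~\ref{lem:edf} and the monotonicity of $g_j$,
\[
g_j(s_j-r_j)\le g_j(D_L)-\sum_{a:\ j\text{ wins in }a}v_{ja},\qquad
g_j(s'_j-r_j)\ge g_j(D_L)-\sum_{a:\ j\text{ marked in }a}v_{ja}.
\]
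Sum over the jobs of $i$, and apply Lemma~\ref{lem:account}(ii) in each class.
\end{proof}

The exponent $2$ in part (a) cannot be lowered, even if the whole input is known in advance.

\begin{theorem}\label{thm:alllower}
Suppose that every instance with at most $n$ unit-size jobs on identical machines has a schedule of the pool under which every coalition, with each of its schedules, has a content member. Then $\alpha=\Omega(\log^2n/\log\log n)$.
\end{theorem}
\begin{proof}
Let $A_1,A_2$ be positive integers with $K=A_1A_2\ge4\alpha$. We construct a violating instance with $2K$ organizations, each owning one machine.

There is a round for each pair $(a,b)$ with $1\le a\le A_1$ and $1\le b\le A_2$, in lexicographic order. Round $(a,b)$ consists of $3^b$ bursts. A burst lasts $K^a$ steps, and in its first step every organization releases $K^a$ jobs.

The pool starts at most $2\alpha K\cdot K^{a-1}\le K^{a+1}/2$ jobs of a burst with a wait below $K^{a-1}$. We select a new organization for each round. At least $K$ organizations are still unselected, so for one of them at least half of its $3^bK^a$ jobs of the round wait $K^{a-1}$ steps or more. We select this one.

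The $K$ selected organizations form the coalition. It processes each burst within its $K^a$ steps, beginning with the organization selected for the current round.

Consider the member $i$ selected for round $(a,b)$. Let $t$ be the last step of this round, and let $x=K^{a-1}-1$. In the coalition, its jobs of this round wait at most $x$ steps. So do its jobs of all rounds with a smaller $a$. Hence
\[
N'_i(t,x)\le\sum_{b'<b}3^{b'}K^a<3^bK^a/2\le N_i(t,x),
\]
and no member is content.

The instance has $2^{O(A_1\log K+A_2)}$ jobs. We can therefore take $A_1=\Theta(\log n/\log\log n)$ and $A_2=\Theta(\log n)$.
\end{proof}

\section{Conclusions}

When organizations care about waiting and have only the machines that they contribute, no on-line rule keeps a federation stable on all inputs. The shortfall is logarithmic. For the utility of Skowron and Rzadca, with jobs of bounded length on identical machines and a bounded additive delay, an augmentation of $\Theta(\log(1/\eps))$ is necessary and sufficient. It is achieved by a priority rule with one account per organization. For unit-size jobs on identical machines, an augmentation of roughly $\log^2n$ gives exact stability for all symmetric monotone objectives, without asking the organizations which one they use.

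These are worst-case bounds. Our constants are large, and we have not evaluated the algorithms on traces. We also take the submitted jobs as given: the utility $\psi_{sp}$ is indifferent to splitting and merging jobs, but we do not claim that our schedulers are immune to manipulation.

Several questions remain open. Can the additive delay for unknown sizes be reduced from $O(P^2)$ to $O(P)$? Can the gaps of $\log d$ and $(\log\log n)^2$ be closed? Does Theorem~\ref{thm:all} extend to long or parallel jobs? Finally, it would be useful to know which stochastic assumptions on the workload allow stability with $\alpha$ close to $1$.

\end{document}
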